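# Transfer Learning of Distance Metrics from Few Correspondences: A Square-Root Law with a Sharp Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance which is easy to specify on text can be carried over to images with the help of captioned images. It is then used to search collections much larger than the captioned sample. In this paper, we determine how many captioned images this takes. Consider a collection of $M$ images and any class of $2^D$ candidate distances. We ask that the expected text distance from a query to its retrieved neighbor be at most $c$ times the best value in the class, plus a small constant. With no assumption on the data, the number of correspondences required is $\Theta(MD)$ for every $c<2$, and $\Theta(\sqrt{MD}+D)$ for every $c\ge2$. The upper bound comes from a one-step sampling process which removes the hubs of any distance while at most doubling its retrieval cost. The square-root saving disappears if the source violates the triangle inequality, if no uncaptioned images are available, or if the learner must return one of the candidates.

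## 1 Introduction

Heterogeneous transfer learning uses co-occurring data to move knowledge between feature spaces [8]. Qi, Aggarwal and Huang [16] proposed that the knowledge being moved should be a distance function. An expert can say when two documents are close in meaning, and a set of captioned images can pass this judgment on to the image domain. The result is a distance which uses **only** image features, and so can search collections that have no text.

This program is attractive when a small captioned sample can serve a large collection. It is not obvious that it can. A nearest neighbor search among $M$ items is decided by the closest $1/M$ fraction of all pairs. Existing generalization bounds for metric learning control an average over pairs to accuracy $1/n$ at best, where $n$ is the sample size. They therefore become informative only when the sample is as large as the collection.

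In this paper, we show that $n$ correspondences can serve a collection of size proportional to $n^2$, and that the price is exactly a **factor of two** in retrieval cost. Any smaller factor requires a sample which is linear in $M$. No larger constant factor improves on $\sqrt M$. The upper bound holds for every bounded source metric, every joint distribution and every finite class of candidates, and it extends to classes of finite VC dimension.

The reason to hope for a square root is that a source distance scores all $n^2$ pairs of training images. The obstacle is the presence of *hubs*, which are rare images that are retrieved for many queries. Hubs can determine the entire cost of a distance while never appearing in the captioned sample. Uncaptioned images reveal where they are, but not what they mean. Our solution is to let ordinary images trade places with the hubs that would have served them. The triangle inequality bounds the cost of this trade.

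Section 2 defines the problem and the sampling process, and states the main theorem. Section 3 gives the learning algorithm, along with an efficient version for Mahalanobis distances. Earlier work is discussed in Section 4. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Problem Definition and Target Metric

Let $\mathcal X$ be the target space of images and $\mathcal Y$ the source space of captions. Both are standard Borel spaces, and all functions are measurable. By a *distance* we mean a pseudometric. The source has a known distance $\delta$ with values in $[0,1]$. Correspondences follow an unknown distribution $P$ on $\mathcal X\times\mathcal Y$, with image marginal $P_X$. Since $P$ is arbitrary, captions may be noisy.

A query $(X_0,Y_0)$ and a collection $(X_1,Y_1),\dots,(X_M,Y_M)$ are drawn independently from $P$, and their captions are hidden. A distance $h$ on $\mathcal X$ retrieves the index $J\ge1$ which minimizes $h(X_0,X_J)$, with ties broken uniformly. Its *risk* is

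$$R(h)=\mathbb E\,\delta(Y_0,Y_J).\tag{2.1}$$

If captions are class labels and $\delta$ is the 0–1 distance, this is the error of the nearest neighbor classifier.

A learner receives $M$, a class $\mathcal H$ of distances, $n$ independent pairs from $P$, and any number of uncaptioned images from $P_X$. Before seeing the query or the collection, it outputs a *randomized distance*. This assigns each image an independently drawn representation, and applies a fixed distance to the representations. The learner's risk is (2.1), averaged over all randomness.

Write $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$. A learner is *$(c,\varepsilon)$-accurate* if its risk is at most $c\,\mathrm{OPT}+\varepsilon$ for every $P$. For an integer $D\ge1$, let $n^*(c,\varepsilon,M,D)$ be the least $n$ for which such a learner exists for all $\mathcal X,\mathcal Y,\delta$ and all classes with $|\mathcal H|\le2^D$.

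We now construct the target metric. Fix a distance $h$ and a distribution $Q$ on $\mathcal X$. Let $w(x,v)$ be $M$ times the probability that $v$ is retrieved for the query $x$, when the other $M-1$ images are drawn from $Q$. By symmetry,

$$0\le w\le M,\qquad \int w(x,v)\,Q(dv)=1\quad\text{for every }x.\tag{2.2}$$

Define the symmetric weight and the degree by

$$a(x,v)=w(x,v)+w(v,x),\qquad d(x)=\int a(x,v)\,Q(dv).\tag{2.3}$$

Then $d\ge1$ and $\int d\,dQ=2$. Hubs are the images of large degree. The *sampled metric* $h^Q$ is given by the following process.

1. For each image $x$, propose an image $v$ from the density $a(x,\cdot)/d(x)$ with respect to $Q$.
2. With probability $d(x)/(d(x)+d(v))$, jump to the representation $V=v$. Otherwise keep $V=x$.
3. For two images with representations $V$ and $V'$, output $h(V,V')$.

The density of a jump is the symmetric *transfer function*

$$T(x,v)=\frac{a(x,v)}{d(x)+d(v)}.\tag{2.4}$$

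On any collection, $h^Q$ is a distance. It is induced by a Mercer kernel whenever $h$ is. Finally, for independent representations $V,V'$ of $x,x'$, put

$$W_h(x,x')=\tfrac12\,\mathbb E\,a(V,V')\in[0,M].\tag{2.5}$$

Before sampling, $\int d^2\,dQ$ can be of order $M$. One step reduces the corresponding quantity to a constant.

**THEOREM 1.** *Let $Q=P_X$, and let $(X,Y),(X',Y')$ be independent draws from $P$. For every $h$ and $\delta$,*

$$R(h^Q)=\mathbb E\,[W_h(X,X')\,\delta(Y,Y')]\le 2R(h),\tag{2.6}$$

$$\int\Big(\int W_h(x,x')\,Q(dx')\Big)^2Q(dx)\le2.\tag{2.7}$$

*Proof.* All integrals are with respect to $Q$. Since $T$ is symmetric, the representations $V_0,\dots,V_M$ of $X_0,\dots,X_M$ are again independent with law $Q$. Given the images, captions and representations of items $0$ and $1$, item $1$ is therefore retrieved with probability $w(V_0,V_1)/M$. Hence

$$R(h^Q)=\mathbb E\,[w(V_0,V_1)\,\delta(Y_0,Y_1)].$$

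Symmetrizing gives the equality in (2.6).

Let $\Delta(x,v)$ be the expected source distance between independent captions of $x$ and $v$. It is symmetric and satisfies the triangle inequality, and $R(h)=\iint w\Delta$. Put $C_i=\Delta(X_i,V_i)$ if item $i$ jumped, and $C_i=0$ otherwise. Since $Y_i$ and $V_i$ are independent given $X_i$,

$$R(h^Q)\le\mathbb E\big[w(V_0,V_1)\,\big(C_0+\Delta(V_0,V_1)+C_1\big)\big].$$

The middle term contributes $R(h)$. By (2.2) and (2.3), the outer terms contribute

$$\mathbb E\,C_0+\mathbb E\,[C_1(d(V_1)-1)]=\iint T(x,v)\,d(v)\,\Delta(x,v).$$

Exchange $x$ and $v$ and average. The last integral becomes $\frac12\iint a\Delta=R(h)$, which proves (2.6).

Next, let $r(x)=\int W_h(x,x')\,Q(dx')$. Since $V'$ has law $Q$, we have $r(x)=\frac12\mathbb E[d(V)\mid x]$. Using $d(x)=\int T(x,v)(d(x)+d(v))\,Q(dv)$, we obtain

$$r(x)=\frac12\Big(d(x)+\int T(x,v)\,(d(v)-d(x))\,Q(dv)\Big)=\int\frac{a(x,v)\,d(v)}{d(x)+d(v)}\,Q(dv).$$

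Apply the Cauchy–Schwarz inequality with the weight $a(x,\cdot)$, whose total mass is $d(x)$, and then symmetrize:

$$\int r^2\le\iint\frac{a(x,v)\,d(x)\,d(v)^2}{(d(x)+d(v))^2}=\iint w(x,v)\,\frac{d(x)\,d(v)}{d(x)+d(v)}\le\iint w(x,v)\,d(x)=2.\qquad\blacksquare$$

The main theorem says that the factor two in (2.6) is the exact threshold for the learning problem.

**THEOREM 2.** *Fix $c\ge1$ and a sufficiently small $\varepsilon>0$. For all sufficiently large $M$ and all $D\ge1$,*

$$n^*(c,\varepsilon,M,D)=\begin{cases}\Theta(MD),&1\le c<2,\\[2pt] \Theta(\sqrt{MD}+D),&c\ge2.\end{cases}\tag{2.8}$$

*The implied constants depend only on $c$ and $\varepsilon$.*

**REMARK 1.** *The lower bounds use only two captions, and candidates which are Euclidean after a linear map. They hold even for learners which know $P_X$, see all the test images, and retrieve by an arbitrary rule.*

The upper bounds are given in Section 3 and the lower bounds in Section 5.

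## 3 Learning the Distance Function

The upper bound for $c<2$ is elementary. Split the sample into $B$ blocks of $M+1$ pairs. Each block gives an unbiased estimate of $R(h)$ with values in $[0,1]$. By Hoeffding's lemma, the minimizer of the average estimate has risk at most $\mathrm{OPT}+\sqrt{D/(2B)}$. Thus $O(MD/\varepsilon^2)$ pairs suffice for $c=1$.

For $c\ge2$ we estimate the risk of each *sampled* metric by means of (2.6). The weights are computed from uncaptioned images, and the captions supply only the source distances. Throughout, let $k=n+M+1$.

---

**Algorithm 1** Distance transfer by metric sampling.

**input** Class $\mathcal H$, pairs $(x_i,y_i)_{i\le n}$, $10k^6$ uncaptioned images, and a parameter $0<\lambda\le n$.

1. Let $Q$ be the empirical distribution of the uncaptioned images.
2. Draw $\nu\sim\mathrm{Poisson}(n/2)$. If $\nu>n$, output a fixed member of $\mathcal H$ and stop.
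3. For each $h\in\mathcal H$, compute $U_h=\frac4{n^2}\sum_{i\ne j\le\nu}W_h(x_i,x_j)\,\delta(y_i,y_j)$.
4. Draw $\hat h\in\mathcal H$ with probability proportional to $\exp(-\lambda U_{\hat h})$.

**output** The sampled metric $\hat h^Q$.

---

**THEOREM 3.** *Let $|\mathcal H|\le2^D$ and $\gamma=4\lambda M/n^2$. For every $P$, the risk $\rho$ of Algorithm 1 satisfies*

$$(1-\gamma)\,\rho\le2\,\mathrm{OPT}+\frac D\lambda+\frac{8\lambda+3}{n}.\tag{3.9}$$

The proof is in the appendix. Suppose $D\le n$. Using $\rho\le1$ and $\lambda^2=D/(4M/n^2+8/n)$, we obtain

$$\rho\le2\,\mathrm{OPT}+\frac{4\sqrt{MD}}{n}+9\sqrt{\frac Dn}.\tag{3.10}$$

This is the remaining upper bound of Theorem 2. For $c>2$, the choice $\lambda=\min\{(1-2/c)\,n^2/(4M),\sqrt{Dn}\}$ gives

$$\rho\le c\,\mathrm{OPT}+O_c\Big(\frac{MD}{n^2}+\sqrt{\frac Dn}\Big).\tag{3.11}$$

Together with Theorem 6 below, this shows that $n^*=\Theta_c(\sqrt{MD/\varepsilon})$ when $c>2$, $\varepsilon$ is small and $M\ge D/\varepsilon^3$. In that range the dependence on $\varepsilon$ is also optimal.

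**REMARK 2.** *Theorems 1 and 3 use only that a candidate links the query to one item, by a possibly random rule which treats the $M$ items symmetrically. They therefore also cover the average source distance of the top $j$ results, and any other fixed weighting of ranks.*

### 3.1 Infinite Classes

Suppose that the sets $\{(x,v,v'):h(x,v)<h(x,v')\}$, for $h\in\mathcal H$, have VC dimension $p\ge1$ and satisfy the usual measurability conditions. Then (3.10) and (3.11) hold, up to constants in the error terms, with $D=O(p\log k)$.

To see this, draw $\ell=nM^2$ triples of uncaptioned images, and keep one candidate for each pattern of comparisons on them. By Sauer's lemma, at most $(\ell+1)^p$ candidates remain. By the bound for consistent hypotheses [3], a fixed $h$ and its representative disagree on a new triple with expected probability $O(p\log(\ell+1)/\ell)$. A search involves at most $M^2$ triples, so their risks differ by $O(D/n)$ in expectation. Now apply Theorem 3 to the representatives.

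For Mahalanobis distances of rank $r$ on $\mathbb R^t$, each comparison is a quadratic inequality in $rt$ parameters. Hence $p=O(rt)$ [9], and $\tilde O(\sqrt{Mrt}+rt)$ correspondences suffice for fixed $\varepsilon$.

### 3.2 An Efficient Implementation

The sampling process takes polynomial time. If $\alpha$ is the $Q$-mass strictly closer to $x$ than $v$, and $\beta$ is the mass tied with $v$, then

$$w(x,v)=M\int_0^1(1-\alpha-\beta s)^{M-1}\,ds.$$

The expensive part of Algorithm 1 is the search over $\mathcal H$. When some Mahalanobis distance approximates the source distance, one semidefinite feasibility problem can replace this search. The result then competes with an oracle which reads all the hidden captions.

Let $\mathcal X=\mathbb R^t$ and $h_A(x,x')^2=(x-x')^\top A(x-x')$ for $A\succeq0$.

**THEOREM 4.** *Suppose that for a given $\kappa\ge1$, some $A\succeq0$ satisfies*

$$\delta(y,y')\le h_A(x,x')\le\kappa\,\delta(y,y')\tag{3.12}$$

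*almost surely for two independent draws from $P$. From the training sample, choose any $\hat A\succeq0$ which satisfies (3.12) on all its pairs. With $Q$ as in Algorithm 1 and $D=t^2\ln k$, the sampled metric $h_{\hat A}^Q$ has risk at most*

$$4\kappa\,\mathbb E\min_{1\le i\le M}\delta(Y_0,Y_i)+O\Big(\frac{MD}{n^2}+\sqrt{\frac Dn}\Big).$$

This proof is also in the appendix.

## 4 Related Work

Qi, Aggarwal and Huang [16] define an image similarity by sampling relevant documents. They prove that it is a Mercer kernel, and that $n$ landmark documents approximate it at rate $n^{-1/2}$ for a given transfer function. The problem, the use of uncaptioned images, and the idea of defining the target metric by sampling come from their paper. They assess the learned metric by nearest neighbor experiments. Our results concern this retrieval performance.

Generalization bounds for metric learning appear in [11][20][4], and for several modalities in [22]. Faster rates for pairwise risks, up to about $1/n$, are obtained in [5][15]. The closest in aim is [21], which learns similarities for ranking a database under a constraint on the false positive rate. That constraint is controlled to accuracy of order $n^{-1/2}$. These bounds give no guarantee for the nearest of $M\gg n$ items. Theorem 7 shows that this limitation is shared by every method which returns a member of its class. To our knowledge, neither the square-root law nor the threshold at two was known.

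Hubs were studied systematically in [17], and many rescalings have been proposed to reduce them [19][6][18]. Theorem 1 differs from these in bounding both the remaining hubness and the loss in retrieval quality, for every distribution.

Several of our tools are classical. Step 2 of the sampling process is Barker's acceptance rule [2]. Lemma 1 follows Janson's lower-tail argument [10], and related inequalities for Poisson functionals are in [1]. The comparison of $p$ with $2p(1-p)$ in Section 5.1 is that of Cover and Hart [7], which here produces a threshold in sample size. Pairwise statistics also give a square-root saving in [12], for estimating the accuracy of linear models. Learning a neighbor graph from adaptively chosen distance queries, which is a different model, is studied in [14].

## 5 Lower Bounds

In each construction we draw $P$ at random from a finite family. An accurate learner must also meet its guarantee on average over that family. Unless stated otherwise, there are two captions at distance one. In Sections 5.1 and 5.2, $P_X$ is fixed and we condition on all the test images. This gives the generality claimed in Remark 1.

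### 5.1 Factors Below Two

**THEOREM 5.** *Let $1\le c<2$, $p=(2-c)/4$ and $\varepsilon\le p^2/2$. For all sufficiently large $M$, $n^*(c,\varepsilon,M,D)=\Omega_c(MD)$.*

*Proof.* Let $L$ be a constant to be chosen. There are $2D$ *special* images $f_{j,b}$, where $j\le D$ and $b\in\{0,1\}$. They are coordinate vectors, and each has probability $L/(MD)$. The remaining probability is spread uniformly over $M^2$ *ordinary* images. These are unit vectors, orthogonal to the special ones, at mutual distances greater than one.

Draw $\sigma\in\{0,1\}^D$ uniformly. The caption of $f_{j,b}$ is $0$ if $b=\sigma_j$, and $1$ otherwise. Each occurrence of an ordinary image has an independent Bernoulli$(p)$ caption. For $s\in\{0,1\}^D$, let $h_s$ be the Euclidean distance after deleting the coordinates $f_{j,s_j}$. The corresponding images move to the origin and become hubs.

Put $\eta=(2L+1)/M+e^{-L}$. With probability at least $1-\eta$, the query is ordinary, the collection contains no copy of it, and the collection contains a hub of $h_s$. In that case $h_s$ retrieves a hub. All hubs of $h_\sigma$ have caption $0$, so $\mathrm{OPT}\le p+\eta$.

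The probability that some special index $j$ occurs in both the sample and the collection is at most

$$nMD\Big(\frac{2L}{MD}\Big)^2=\frac{4L^2n}{MD}.$$

Suppose this does not happen and the query is ordinary. Condition on the sample and the test images. Retrieving an ordinary image costs $2p(1-p)$ in expectation. Retrieving a special image costs $1/2\ge2p(1-p)$, since its bit $\sigma_j$ is still uniform. Accuracy therefore requires

$$2p(1-p)-\eta-\frac{4L^2n}{MD}\le c\,(p+\eta)+\varepsilon.$$

We have $2p(1-p)-cp=2p^2$. Choose $L$, and then $M$, so large that $3\eta\le p^2/2$. This gives $n\ge p^2MD/(4L^2)$. ∎

### 5.2 Arbitrary Factors

**THEOREM 6.** *Let $c\ge1$, $L=\lceil\ln(64c)\rceil$, $\varepsilon\le1/64$ and $1\le D\le4\varepsilon M/L^2$. Then*

$$n^*(c,\varepsilon,M,D)\ge\frac1{32}\sqrt{\frac{MD}{L\varepsilon}}.$$

*Proof.* Put $q=32\varepsilon$ and $m=\lfloor qM/(LD)\rfloor$. Then $m\ge8L$ and $m\ge qM/(2LD)$. With probability $1-q$, the image is the zero vector and its caption is $0$. Otherwise the image is

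$$u_0e_{j,0}+u_1e_{j,1}\in\mathbb R^{2D},$$

where the *block* $j\le D$ and the values $u_0,u_1\in\{1,\dots,m\}$ are uniform.

Draw $\sigma\in\{0,1\}^D$ uniformly. The *cell* of this image is $(j,u_{\sigma_j})$. Each cell receives an independent fair bit, which is the caption of all its images. Let $h_s$ be the Euclidean distance on the coordinates $e_{j,s_j}$.

Each cell has probability at least $L/M$, and $h_\sigma$ retrieves from the query's cell whenever it can. Since $q\le1/2$ and $M\ge16L^2$,

$$\mathrm{OPT}\le qe^{-L}+q^M\le2qe^{-L}.$$

An accurate learner thus has risk at most $q/16$.

Suppose that $z=nq/D$ is at most $\sqrt m/4$, and condition on the query lying in block $j$. Consider two bad events.

- Among the query and the training images in block $j$, two share a value of $u_0$ or a value of $u_1$. This has probability at most $(z^2+2z)/m\le1/4$.
- The collection contains a copy of the query. This has probability at most $Mq/(Dm^2)\le2L/m\le1/4$.

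If neither occurs, the training captions in block $j$ are independent fair bits under both values of $\sigma_j$. So $\sigma_j$ is uniform given the sample and the test images. The retrieved image lies outside the query's cell for at least one value of $\sigma_j$. Under that value, $Y_0$ is a fair bit independent of the training captions and of $Y_J$. The conditional risk is therefore at least $1/4$.

The total risk is at least $q/8$, which is a contradiction. Hence $n>D\sqrt m/(4q)$, and the claim follows. ∎

To complete Theorem 2 we must treat larger $D$. For $4\varepsilon M/L^2<D<4M$, monotonicity in $D$ gives $n^*=\Omega(M)$, as required.

For $D\ge4M$, take the image uniform on the coordinate vectors $e_1,\dots,e_D$. Give $e_j$ the caption $\sigma_j$, and let $h_s(x,x')=|\langle s,x-x'\rangle|$. If $\theta$ is the fraction of ones in $\sigma$, then

$$\mathrm{OPT}\le\theta(1-\theta)^M+(1-\theta)\theta^M\le2/M.$$

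When $n\le D/4$, the query is absent from both the sample and the collection with probability at least $1/2$. Every learner then has risk at least $1/4$. This completes the proof of Theorem 2.

**REMARK 3.** *Normalized random sign vectors supply the ordinary images of Theorem 5 in $O(\log M)$ dimensions. Enlarging $\mathcal H$ only lowers $\mathrm{OPT}$. So (2.8) holds with $D=t$ for the single class of all feature subsets of $\mathbb R^t$, whenever $C\log M\le t\le M$ for a suitable constant $C$.*

### 5.3 Restricted Settings

Algorithm 1 leaves the class $\mathcal H$, relies on the triangle inequality in the source, and uses uncaptioned images. Each of these is necessary.

**THEOREM 7.** *Fix any $c\ge1$ and $\varepsilon\le1/16$, and let $M$ be sufficiently large. In the worst case, a $(c,\varepsilon)$-accurate learner needs*

*(a) $\Omega(MD)$ pairs if it must output a member of $\mathcal H$;*

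*(b) $\Omega(MD)$ pairs if $\delta$ may violate the triangle inequality;*

*(c) $\Omega(M)$ pairs if it has no uncaptioned images, even when $|\mathcal H|=2$.*

*Proof.* For (a) and (b), use the construction of Theorem 5 with $c\eta\le1/16$. In both cases $\mathrm{OPT}\le\eta$, so an accurate learner has risk at most $1/8$.

(a) Take $p=0$. When $h_s$ retrieves a hub for an ordinary query, the index of that hub is uniform. So $R(h_s)$ is at least $1-\eta$ times the fraction of indices with $s_j\ne\sigma_j$. Each index appears in the sample with probability at most $2Ln/(MD)$. The risk is therefore at least $\frac14(1-2Ln/(MD))$, which forces $n\ge MD/(4L)$.

(b) Give ordinary images independent captions, uniform on $[2,3]$. Set $\delta=0$ between equal captions, and between the caption $0$ and any point of $[2,3]$. Set $\delta=1$ otherwise. For an ordinary query, retrieving an ordinary image now costs $1$. The argument of Theorem 5 gives risk at least $\frac12-\eta-4L^2n/(MD)$.

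(c) Let $K=10^4M^2$, and draw $\xi\in\{\pm1\}^K$ and $\sigma\in\{0,1\}$ uniformly. The captions are $\pm1$, with the 0–1 distance. The ordinary images are $e_1,\dots,e_K$, and $e_i$ has caption $\xi_i$. With two further coordinate vectors $f_0,f_1$, define four special images

$$g_{s,b}=\frac{s\,\xi}{2\sqrt K}+f_b,\qquad s=\pm1,\quad b\in\{0,1\}.$$

Each has probability $L/M$, and the ordinary images share the rest equally. The caption of $g_{s,b}$ is $s$ if $b=\sigma$, and $-s$ otherwise. Let $h_b$ be the Euclidean distance after deleting $f_b$.

Under $h_\sigma$, the image nearest to $e_i$ other than itself is $g_{\xi_i,\sigma}$, which has the same caption. So $\mathrm{OPT}\le4L/M+e^{-L}$. Choose $L$ and $M$ so that $c\,\mathrm{OPT}\le1/16$.

Suppose $n\le M/(16L)$. With probability at least $1/2$, the sample and the query are all ordinary. Condition on the sample, the learner's output, and the query image $e_i$ with its representation. Then $\sigma$ and the unobserved coordinates of $\xi$ remain independent and uniform. The retrieval does not depend on $\sigma$, so a retrieved special image is wrong with probability $1/2$.

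Let $S_l$ be a random distance from the query to a copy of $e_l$ under the learned rule. These variables are independent of $\xi$. Let $G_\xi(s)\in[0,1]$ be the probability that an item at distance $s$ beats $M-1$ random items. It is nonincreasing in $s$. With $\pi\le1/K$ the probability of each ordinary image, the conditional risk equals

$$\frac12-\frac{M\pi}2\,\mathbb E\Big[\xi_i\sum_lG_\xi(S_l)\,\xi_l\Big].$$

Order the indices by $S_l$. By Abel summation, the sum is bounded in absolute value by the largest absolute partial sum of the $\xi_l$. Observed coordinates contribute at most $n$ to this maximum. By Doob's inequality, the others contribute at most $2\sqrt K$ in expectation. The conditional risk is therefore at least

$$\frac12-\frac{M(n+2\sqrt K)}{2K}\ge0.48.$$

The total risk is at least $0.24>1/8$. ∎

## 6 Conclusion

We have determined the number of correspondences needed to transfer a distance for nearest neighbor search. At any factor below two it is linear in the size of the collection. At factor two it falls to the square root, and it stays there for every larger constant.

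Three questions remain. We use polynomially many uncaptioned images, while our lower bound argument suggests that about $M$ may be the truth. The learned distance depends on $M$, and we do not know whether one distance can serve all collection sizes. Finally, the general learner searches the whole class, and we have a polynomial-time substitute only under the assumption of Theorem 4.

## Appendix

**Proofs of Theorems 3 and 4.** We begin with two lemmas.

Let $Z,Z_1,Z_2,\dots$ be independent and identically distributed, and let $\nu\sim\mathrm{Poisson}(n/2)$ be independent of them. For a symmetric function $f$, put

$$r_f(z)=\mathbb Ef(z,Z),\qquad \mu_f=\mathbb E\,r_f(Z),\qquad U_f=\frac4{n^2}\sum_{i\ne j\le\nu}f(Z_i,Z_j).$$

Call $f$ *admissible* if $0\le f\le M$ and $\mathbb E\,r_f(Z)^2\le2$.

**LEMMA 1.** *For a finite family $\mathcal F$ of admissible functions, $\lambda>0$ and $\gamma=4\lambda M/n^2$,*

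$$\mathbb E\ln\sum_{f\in\mathcal F}e^{\lambda((1-\gamma)\mu_f-U_f)}\le\ln|\mathcal F|+\frac{8\lambda^2}n.$$

*Proof.* Put $m=n/2$. The points $Z_1,\dots,Z_\nu$ form a Poisson process $\Pi$. We use two facts from [13, Theorems 4.4 and 20.4]. The Mecke formula states that for $F\ge0$,

$$\mathbb E\sum_{i\ne j\le\nu}F(Z_i,Z_j,\Pi)=m^2\,\mathbb E\,F(Z,Z',\Pi+Z+Z'),$$

where $Z,Z'$ are two independent added points. The Harris inequality states that bounded decreasing functions of $\Pi$ are nonnegatively correlated.

Fix $f$. Let $S=m^2U_f$ and $\psi(\theta)=\mathbb Ee^{-\theta S}$ for $\theta\ge0$. Adding points $z,z'$ increases $S$ by

$$A_{z,z'}=2f(z,z')+2\sum_{i\le\nu}\big(f(z,Z_i)+f(z',Z_i)\big).$$

Both $S$ and $A_{z,z'}$ are increasing in $\Pi$, so

$$\mathbb Ee^{-\theta(S+A_{z,z'})}\ge\psi(\theta)\,(1-\theta\,\mathbb EA_{z,z'}).$$

The Mecke formula, applied to $-\psi'(\theta)=\mathbb E[Se^{-\theta S}]$, now gives

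$$-(\ln\psi)'(\theta)\ge m^2\mu_f-\theta\,\big(2m^2\,\mathbb Ef^2+4m^3\,\mathbb Er_f^2\big).$$

Integrate up to $\theta=\lambda/m^2$, using $\mathbb Ef^2\le M\mu_f$ and $\mathbb Er_f^2\le2$:

$$\ln\mathbb Ee^{\lambda(\mu_f-U_f)}\le\lambda\gamma\mu_f+8\lambda^2/n.$$

Summing over $f$ and applying Jensen's inequality proves the lemma. ∎

The next lemma accounts for using an empirical $Q$ in place of $P_X$. Give the uncaptioned images hidden captions. Let $\tilde P$ be the empirical distribution of all $N=10k^6+k$ pairs, including the $k$ training and test pairs, and let $\tilde Q$ be its image marginal. In the *ideal run*, the training and test pairs are drawn independently from $\tilde P$, and the learner uses $\tilde Q$ in place of $Q$.

**LEMMA 2.** *For the learners of Theorems 3 and 4, the true risk exceeds the expected risk of the ideal run by at most $0.9/k$. For any fixed $[0,1]$-valued function of $M+1$ independent pairs, its mean under $P$ and its expected mean under $\tilde P$ differ by at most $0.05/k$.*

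*Proof.* The total variation distance between $Q$ and $\tilde Q$ is at most $\tau=k/N$. Replace $Q$ by $\tilde Q$. By coupling the $M-1$ competing images, $w$ changes by at most $M(M-1)\tau$. Since $d(x)=1+\int w(v,x)\,Q(dv)$, the degree changes by at most $M^2\tau$. The denominator in (2.4) is at least two, so

$$|T-\tilde T|\le M^2\tau\,(1+\tilde T).$$

We also have $T\le M$ and $\int\tilde T(x,\cdot)\,d\tilde Q\le1$. The two jump measures from $x$ therefore differ in $L^1$ norm by at most $2M^2\tau+2M\tau\le4M^2\tau$. The same bound holds for the total variation distance between the two laws of $V$.

It follows that $W_h$ changes by at most $9M^3\tau$, and $U_h$ by at most $36M^3\tau$. The distribution in step 4 changes by at most $72\lambda M^3\tau$ in total variation. In Theorem 4 the selected matrix does not change at all. Including the $M+1$ test representations, the two executions can be coupled to agree except with probability

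$$80nM^3\tau\le8.5\,k^5/N.$$

Here we used $\lambda\le n$ and $nM^3\le27k^4/256$.

Given $\tilde P$, the $k$ training and test pairs are a sample without replacement. Passing to sampling with replacement costs at most $k^2/(2N)$ in total variation. The sum of the two errors is at most $9k^5/N\le0.9/k$. The second claim needs only the last coupling. ∎

*Proof of Theorem 3.* We may assume $\gamma<1$. Consider the ideal run given $\tilde P$, and write $\tilde R$ for risk under $\tilde P$. Allow this run extra pairs when $\nu>n$. By Chebyshev's inequality, that changes its risk by at most $2/n$.

By Theorem 1, the functions $W_h\delta$ are admissible, with means $\mu_h=\tilde R(h^{\tilde Q})\le2\tilde R(h)$. Let $h^*$ minimize $R$ over $\mathcal H$, and let $\pi$ be the distribution in step 4. Jensen's inequality gives

$$\lambda(1-\gamma)\sum_h\pi(h)\mu_h\le\ln\sum_he^{\lambda((1-\gamma)\mu_h-U_h)}-\ln\sum_he^{-\lambda U_h}.$$

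The last term, with its sign, is at most $\lambda U_{h^*}$, whose mean is $\lambda\mu_{h^*}$. By Lemma 1,

$$(1-\gamma)\,\mathbb E\mu_{\hat h}\le2\tilde R(h^*)+D/\lambda+8\lambda/n.$$

Average over $\tilde P$ and apply Lemma 2. The additional error is at most $2/n+0.9/k+0.1/k\le3/n$. ∎

*Proof of Theorem 4.* Again consider the ideal run given $\tilde P$. Almost surely, (3.12) is feasible on the whole support of $\tilde P$. Write $\langle F,G\rangle$ for the mean of $FG$ over two independent pairs from $\tilde P$.

Let $W_A=W_{h_A}$. Let $W_\delta$ be the weight (2.5) obtained by treating whole pairs as images and $\delta$ as their distance. It is used only in the analysis. Let $I_A$ indicate that two pairs violate (3.12), and put

$$f_A=\tfrac12(W_A+W_\delta)\,I_A.$$

By Theorem 1, $f_A$ is admissible, and $\mu_{f_A}\le1$.

On the support of $\tilde P$, the function $f_A$ is determined by the signs of at most $3N^3$ affine functions of $A$. These have at most $(6N^3+1)^{t^2}$ sign patterns. The family $\mathcal F$ of all $f_A$ therefore has $\ln|\mathcal F|=O(D)$. It contains the zero function, so the logarithm in Lemma 1 is nonnegative. Moreover, $U_{f_{\hat A}}=0$ whenever $\nu\le n$. Lemma 1 with $\lambda=\min\{n^2/(8M),\sqrt{Dn}\}$ gives

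$$\mathbb E\,\mu_{f_{\hat A}}=O\big(MD/n^2+\sqrt{D/n}\big).$$

Fix $A$, and define the distances $\bar h=\min(h_A,1)$ and $\bar\delta=\min(\kappa\delta,1)$. Then $\delta\le\bar h+I_A$ and $\bar h\le\bar\delta+I_A$. Apply Theorem 1 to $h_A$ with source distance $\bar h$:

$$\langle W_A,\bar h\rangle\le2\,\mathbb E\min_i\bar h(X_0,X_i)\le2\langle W_\delta,\bar h\rangle.$$

The second inequality holds because $\langle W_\delta,\bar h\rangle$ is the expected $\bar h$-distance to the item returned by another retrieval rule. Next apply Theorem 1 to $\delta$ with source distance $\bar\delta$:

$$\langle W_\delta,\bar\delta\rangle\le2\,\mathbb E\min_i\bar\delta(Y_0,Y_i).$$

Combining these inequalities, the risk of the sampled metric satisfies

$$\langle W_A,\delta\rangle\le4\,\mathbb E\min_i\bar\delta(Y_0,Y_i)+\langle W_A+2W_\delta,I_A\rangle\le4\,\mathbb E\min_i\bar\delta(Y_0,Y_i)+4\mu_{f_A}.$$

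Take $A=\hat A$ and average. Lemma 2 returns us to $P$ with error $O(1/k)$, and $\bar\delta\le\kappa\delta$ completes the proof. ∎
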